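# Two Ribosome Species on One mRNA Can Approximate Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal ribosomes are designed to translate only their own genes, but two species of ribosome may still read the same mRNA. Miller, Al-Radhawi and Sontag described this cross-talk by a multi-species Ribosomal Flow Model (RFM). It converged in all their simulations, and they left its stability open. We prove that the model is dynamically universal. For a suitable length and suitable constant rates, one strand with two species has a locally attracting invariant manifold whose return map approximates any prescribed smooth map, up to extra contracting directions. The strand can therefore have any finite number of stable limit cycles, or hyperbolic strange attractors with any number of unstable directions, although its steady state is unique. The second species may initiate arbitrarily rarely, and the result extends to sufficiently large ribosome pools. With a periodic termination rate, $8d+18$ codons suffice for all maps in dimension $d$. The constructions use widely separated rates, with the second species pausing at every fourth codon.

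## I. Introduction

An mRNA is read by many ribosomes at once. They enter at one end, advance codon by codon, and cannot pass one another. The RFM [2] is a mean-field description of this traffic. Much of its value comes from its simple dynamics: every solution converges to one steady state [3], so protein production can be predicted and optimized by solving algebraic equations.

Synthetic biology adds a second, orthogonal species of ribosome to the cell [4]. Miller, Al-Radhawi and Sontag [1] proved that global stability survives when each species translates its own strands. They also modeled *cross-talk*, in which different species share a strand. They reported global stability in every experiment with that model and posed its stability as an open question [1, Sec. III-C].

We show that the cross-talk model need not be stable, and that it can reproduce every hyperbolic behavior of a smooth diffeomorphism, in any dimension. One strand and two species are enough. No regulation is added, and the only nonlinearity is the exclusion between ribosomes.

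The proof builds an analog computer on the strand. A rare, slow species stores the state, while the queue of the fast species carries signals backwards and amplifies them. Together they form feedback loops. One loop, the *processor*, applies a prescribed map in each period of a suitable input. The remaining loops form a *clock* that generates this input.

Section II reviews the model and earlier work, and Section III states the main theorem. Section IV describes the feedback circuits that a strand can implement. Section V presents the processor and the clock, and Section VI concludes. The main proofs are in the Appendix.

## II. Ribosomal Flow Models with Cross-talk

### A. Single-Strand Model

Let $x_j^p$ be the density of species $p\in\{1,2\}$ at codon $j\in\{1,\dots,n\}$, and let $w_j=1-x_j^1-x_j^2$ be the vacancy. Given rates $\lambda_j^p>0$ and inputs $u^p>0$, put $x_0^p=u^p$ and $w_{n+1}=1$. The cross-talk RFM is

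$$
\dot x_j^p=\lambda_{j-1}^p x_{j-1}^p w_j-\lambda_j^p x_j^p w_{j+1},
\qquad y=\lambda_n^1x_n^1+\lambda_n^2x_n^2 . \tag{1}
$$

This is [1, eq. (6)], with the indices arranged as in [1, eq. (7)]. The state space is $\{x_j^p\ge0,\ w_j\ge0\}$, and $y$ is the translation rate.

For constant rates and inputs, the steady state is unique. Indeed, at a steady state species $p$ has the same flux $\lambda_0^pu^pw_1$ across every bond. No vacancy vanishes, since otherwise both fluxes would vanish and, working back from the exit, every codon would be empty. Hence $x_j^p=\lambda_0^pu^pw_1/(\lambda_j^pw_{j+1})$. The total densities therefore form the steady state of an ordinary RFM, with rates

$$
\bar\lambda_0=\sum_p\lambda_0^pu^p,\qquad
\frac1{\bar\lambda_j}=\sum_p\frac{\lambda_0^pu^p}{\bar\lambda_0}\,\frac1{\lambda_j^p}\quad(j\ge1).
$$

Bonnin *et al.* [5] obtained this harmonic mean for species that differ in their entry and exit rates.

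### B. Ribosomal Competition

In the closed model of [1], the inputs are $u^p=G^p(z_p)$. The pools $z_1,z_2$ exchange ribosomes through a pool $z_E$ of empty ribosomes:

$$
\dot z_p=k_p^+z_E-k_p^-z_p+\lambda_n^px_n^p-\lambda_0^pG^p(z_p)w_1,\qquad
\dot z_E=\sum_p(k_p^-z_p-k_p^+z_E). \tag{2}
$$

The total number $N_r$ of ribosomes is conserved. We fix any $k_p^\pm>0$. We assume that $G^p$ is smooth and positive on $(0,\infty)$, and that $G^p(z+\cdot)/G^p(z)\to1$ in $C^\infty$ on compact sets as $z\to\infty$. The usual choices $z$, $\tanh z$ and $z/(K+z)$ qualify.

### C. Earlier Work

The single-species RFM is globally stable [3] and entrains to periodic rates [6]. Stability persists with a pool [7], in networks [8], with split pools [1], and with nonlinear steric hindrance [9]. Ehrman *et al.* [10] obtained periodic solutions by adding a negative feedback from the translation rate to initiation. Their system is 2-cooperative, which gives it a Poincaré–Bendixson property. We know of no earlier example of chaos in an RFM.

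Our theorem is in the spirit of Smale's result on competing species [11]. Arbitrary dynamics have also been embedded in Lotka–Volterra systems [12] and, using separated time scales, in mass-action networks [13], [14]. Those constructions can choose the interactions between species. In (1) the network is a fixed one-way chain, and only its length and rates are free.

The processor uses two known ideas. The first is to approximate a map by composing polynomial shears, as in Turaev's work on universal maps [15]. The second is that affine vector fields and a single nonlinear one can suffice for universal approximation [16], [17]. Here all these operations must be produced by one scalar signal, which the strand itself has to generate.

## III. Universality of the Cross-talk RFM

### A. Main Result

Since its steady state is unique, system (1) cannot reproduce a flow with several equilibria. We therefore state universality for return maps.

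Fix an integer $r\ge1$, and let $\mathbb B^d$ be the closed unit ball of $\mathbb R^d$. Let $F:D\to\mathbb R^m$ be smooth, where $D\subset\mathbb R^m$ is a product of balls. A strand *realizes $F$ within $\varepsilon$* if:

- its state space contains a locally invariant, exponentially attracting manifold of dimension $m+1$; and
- the flow on this manifold has a transversal section, with coordinates in which the first return map is defined on $D$ and is $\varepsilon$-close to $F$ in $C^r$.

For periodic rates, the state space includes the phase of the forcing, and the section is phase zero.

**Theorem 1.** *Let $\Psi:\mathbb B^d\to\mathbb R^d$ be of class $C^r$, and let $\delta>0$. There are a smooth embedding $\Phi:\mathbb B^d\times\mathbb B^{d+4}\to\mathbb R^{2d+4}$ with*

$$
\|\Phi(\xi,\zeta)-(\Psi(\xi),0)\|_{C^r}<\delta, \tag{3}
$$

*a $d'\times d'$ matrix $S$ with $\|S\|<1$, and a length $n_0$, such that the following hold for every $\varepsilon>0$.*

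1. *Some strand (1) with $n_0$ codons, constant rates and constant inputs realizes $\Phi\times S$ on $\mathbb B^d\times\mathbb B^{d+4}\times\mathbb B^{d'}$ within $\varepsilon$.*
2. *For every sufficiently large $N_r$, the same is true of some strand with $n_0$ codons connected to the pools (2).*
3. *Some strand (1) with $8d+18$ codons realizes $\Phi$ within $\varepsilon$. Its termination rate is periodic, with relative variation below $\varepsilon$. Its other rates and its inputs are constant.*

*In each case:*

- *(a) On the manifold, $\lambda_0^2u^2<\varepsilon\lambda_0^1u^1$ and $\sum_jx_j^2<\varepsilon$.*
- *(b) $\lambda_j^2=\lambda_j^1$ for all $j\ge1$ except $j=5,9,\dots,n-1$.*
- *(c) There are constants $y_0$ and $y_1>0$ such that $|(y-y_0)/y_1-\xi_1|<\delta$ on the domain of the return map.*

By (c), the prescribed dynamics appear in the translation rate, sampled once per return.

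### B. Consequences

**Corollary 1.** *Let $\Lambda$ be a compact hyperbolic set of a diffeomorphism $H$ of a closed manifold, and let $\varepsilon>0$. For some $n$ there is a nonempty open set of constant rates and inputs, with $\lambda_0^2u^2<\varepsilon\lambda_0^1u^1$, for which (1) has a hyperbolic set orbit equivalent to the suspension of $H|_\Lambda$. This set has the same unstable dimension as $\Lambda$, and it is an attractor if $\Lambda$ is. The same dynamics occur in (1)–(2) for large $N_r$.*

Taking $\Lambda$ to be a finite set of sinks gives any number of coexisting stable limit cycles. Taking a hyperbolic automorphism of a torus gives strange attractors with any number of positive Lyapunov exponents. In particular, the stability theorem of [1] does not extend to general cross-talk.

Entrainment fails as well. In part 3, take $d=1$ and a map $\Psi$ with prescribed hyperbolic attracting cycles. A strand of 26 codons then has any finite number of coexisting stable periodic solutions, whose periods are prescribed multiples of the forcing period.

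## IV. Feedback Circuits on a Strand

Call a scalar map *admissible* if it is increasing and affine, or if it has the form

$$
f(v)=B-\frac{R}{h+v},\qquad R>0,\quad v>-h. \tag{4}
$$

These are the increasing concave fractional-linear maps, so they are closed under composition.

A *block* of order $k$ has a leak $\ell>0$, gains $c_1,\dots,c_k>0$, and admissible maps $f,\tilde f$. With input $v$, its equations are

$$
\begin{aligned}
\dot q_0&=-\ell(q_0+g), &\qquad g&=f\Big(v-\sum_{j=1}^kc_jq_j\Big),\\
\dot q_1&=\ell(q_0+g-q_1), & \dot q_j&=\ell(q_{j-1}-q_j),\quad 2\le j\le k,
\end{aligned} \tag{5}
$$

and its output is $\tilde f(g)$. A *cascade* is a finite sequence of blocks in which each output is the input of the next block. Its state space is the open set on which all these maps are defined.

**Proposition 1.** *Consider a cascade with $N$ states whose input is zero or smooth and periodic. Let $K$ be a compact subset of its state space, including the phase in the periodic case, and let $\varepsilon>0$. Some strand with $4N+2$ codons has a locally invariant, exponentially attracting manifold, parametrized by a neighborhood of $K$, on which:*

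- *the vector field is $\varepsilon$-close in $C^r$ to that of the cascade, after a constant rescaling of time;*
- *$y$ is $\varepsilon$-close to the output of the cascade, after an increasing affine rescaling.*

*Properties (a) and (b) of Theorem 1 hold. For zero input all rates are constant, and the statement also holds with the pools (2) for all large $N_r$. For periodic input only the termination rate varies, by a relative amount below $\varepsilon$.*

To design blocks, write (5) as $\dot q=Aq+bf(v-c^Tq)$, and put $J=A-bc^T$. The only eigenvalue of $A$ is $-\ell$. Define

$$
\Delta(s)=1+c^T(sI-A)^{-1}b=1+s\sum_{j=1}^k\frac{c_j\ell^j}{(s+\ell)^{j+1}}.
$$

Then $\det(sI-J)=(s+\ell)^{k+1}\Delta(s)$ and

$$
\Gamma(s):=c^T(sI-J)^{-1}b=1-1/\Delta(s). \tag{6}
$$

Note that $\Delta(0)=1$.

**Lemma 1.** *Let $\chi$ be a monic polynomial of degree $k$ with positive coefficients. For all small $\ell>0$ there are positive gains, depending smoothly on $\chi$, such that*

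$$
\Delta(s)=\frac{(s+\gamma)\chi(s)}{(s+\ell)^{k+1}},\qquad \gamma=\frac{\ell^{k+1}}{\chi(0)} .
$$

*Proof.* We need

$$
\sum_{j=1}^k c_j\ell^j(s+\ell)^{k-j}=\frac{(s+\gamma)\chi(s)-(s+\ell)^{k+1}}{s}.
$$

The right side is a polynomial of degree at most $k-1$, and it tends to $\chi(s)-s^k$ as $\ell\to0$. Its $k$ Taylor coefficients at $-\ell$ are therefore positive for small $\ell$. ∎

## V. Processor and Clock

One block can be programmed through its input to apply any map.

**Proposition 2 (processor).** *Let $\Psi$ and $\delta$ be as in Theorem 1. There are a block with $2d+4$ states, affine coordinates $(\xi,\zeta)$ on its state space, a period $T$, and a nonempty open set $\mathcal U\subset C(\mathbb R/T\mathbb Z)$ with the following property. For each input in $\mathcal U$, the time-$T$ map $\Phi$ is defined on $\mathbb B^d\times\mathbb B^{d+4}$ and satisfies (3). After an increasing affine rescaling, the output at time zero differs from $\xi_1$ by less than $\delta$.*

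Other blocks can generate the required input. We call a periodic solution *stable* if its nontrivial Floquet multipliers lie in the open unit disc.

**Proposition 3 (clock).** *Let $T>0$. The outputs of zero-input cascades along stable periodic solutions of minimal period $T$ are dense in $C(\mathbb R/T\mathbb Z)$.*

Theorem 1 follows by connecting a clock to the processor and placing the resulting cascade on a strand.

## VI. Conclusion

Two species sharing one strand can approximate arbitrary smooth return maps, even when one species is rare. Convergence theorems for cross-talk must therefore restrict the rates or the length of the strand.

The result has limits. The rates depend on $\varepsilon$ and are widely separated, so the theorem does not say that a given natural transcript is destabilized by weak cross-talk. The attractors are local, and the fluctuations of $y$ on them are small in absolute size. In the autonomous case we have no explicit bound on the length. It remains open whether universality holds when the elongation rates of the two species are uniformly close, or proportional.

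## Appendix: Proofs

### A. Proof of Proposition 1

Relabel the states as $q_1,\dots,q_N$. List those of the last block first, in their natural order, then those of the preceding block, and so on. Let $l(i)\ge1$ be the position in the cascade of the block containing $q_i$. Let $\ell_i$ be the leak of that block and $c_i$ the gain of $q_i$. Call $i$ a *gate* if $q_i$ is the first state of its block, and set $c_i=0$ in that case.

Let $v_{N+1}$ be the input of the cascade, and define

$$
v_i=f_i(v_{i+1}-c_iq_i). \tag{7}
$$

Here $f_i$ is $\tilde f$ for the first state of a block, $f$ for the second, and the identity otherwise. Then $v_1$ is the output. Put $o_i=q_i+v_{i+1}$ at gates and $o_i=q_i$ elsewhere. The cascade reads

$$
\dot q_i=-\ell_io_i\ \text{ at gates},\qquad \dot q_i=\ell_i(o_{i-1}-o_i)\ \text{ elsewhere}. \tag{8}
$$

Since $hv/(h+v)\to v$ in $C^r$ on compact sets as $h\to\infty$, we may assume that every $f_i$ has the form (4), with constants $B_i,R_i,h_i$. We also replace $K$ by a compact neighborhood.

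*Step 1: the slow system.* Let $n=4N+2$ and $u^1=u^2=1$. Call the codons $4i+1$, $1\le i\le N$, *storage codons*. With parameters $\alpha_j,\beta,\nu>0$, set

$$
\lambda_0^1=1,\qquad \lambda_j^1=1/\alpha_j,\qquad \lambda_0^2=\nu\beta,\qquad \lambda^2_{4i+1}=2\nu\ell_i,
$$

and set $\lambda_j^2=\lambda_j^1$ at all other codons. Write $Y_i=x^2_{4i+1}$ and $W_i=w_{4i-2}$. At the non-storage codons substitute $x_j^2=\nu\tilde x_j$.

System (1) is now smooth in $\nu$ at $\nu=0$. The variables $Y_i$ are slow, and $x_j^1,\tilde x_j$ are fast. In the periodic case $\alpha_n$ will depend on $\nu t$, which is one more slow variable.

At $\nu=0$, a fast equilibrium has a common flux $\varphi$ of species 1. Thus $x_j^1=\alpha_j\varphi/w_{j+1}$, and

$$
w_j=1-x_j^2-\frac{\alpha_j\varphi}{w_{j+1}},\qquad \varphi=w_1, \tag{9}
$$

where $x_j^2=0$ at non-storage codons. The equations for $\tilde x_j$ say that those codons pass on the flux of species 2 unchanged. In the time $\nu t$, the reduced system is therefore

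$$
Y_i'=F_{i-1}-F_i,\qquad F_0=\beta\varphi,\qquad F_i=2\ell_iY_iW_{i+1}. \tag{10}
$$

Suppose that (9) has a smooth solution with all $w_j>0$ over a compact set on which all $Y_i>0$. There the fast Jacobian is block triangular. The $\tilde x$ block is triangular with negative diagonal. The $x^1$ block is tridiagonal with positive entries on both off-diagonals, and its column sums are zero except for the first and last, which are negative. Both blocks are Hurwitz.

Fenichel's theorem [18] states that a compact smooth family of fast equilibria with Hurwitz Jacobians persists, for small $\nu$, as a locally invariant, exponentially attracting graph over the slow variables. The graph and its rescaled vector field converge in $C^r$ to those at $\nu=0$. On this graph $y=\varphi+O(\nu)$. It remains to make (9)–(10) approximate (7)–(8).

*Step 2: the rates $\alpha_2,\dots,\alpha_n$.* In this step we set $\varphi=1$ and use the recursion (9) only for $j\ge2$. Put

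$$
\beta_i=\beta/\ell_i,\qquad m_i=\tfrac12-\beta_i,\qquad \tau_i=\beta^{\,l(i)},\qquad \sigma_1=\beta,\qquad
\sigma_{i+1}=\begin{cases}\tau_i,& i\text{ a gate},\\ 2\beta_i\tau_i/c_i,&\text{otherwise}.\end{cases}
$$

Introduce coordinates $q_i$ and signals $\hat v_i$ by

$$
Y_i=\beta_i(1+\tau_iq_i),\qquad W_i=\tfrac12(1+\sigma_i\hat v_i).
$$

Choose $\alpha_n=(1-\sigma_{N+1}v_{N+1})/2$, so that $\hat v_{N+1}=v_{N+1}$. For $1\le i\le N$ choose

$$
\alpha_{4i+1}=\frac14,\quad
\alpha_{4i}=m_i-\frac{\sigma_{i+1}h_i}2,\quad
\alpha_{4i-1}=\frac{\sigma_i\sigma_{i+1}R_i}{2m_i},\quad
\alpha_{4i-2}=\frac{1-\sigma_iB_i}2 .
$$

These numbers are positive for small $\beta$. Four applications of (9) give

$$
w_{4i+1}=m_i+\frac{\sigma_{i+1}a_i}2,\quad
w_{4i}=\frac{\sigma_{i+1}(h_i+a_i)}{2w_{4i+1}},\quad
w_{4i-1}=1-\sigma_ie_i,\quad
\hat v_i=\frac{B_i-e_i}{1-\sigma_ie_i},
$$

where

$$
a_i=\frac{\hat v_{i+1}}{1+\sigma_{i+1}\hat v_{i+1}}-\frac{2\beta_i\tau_i}{\sigma_{i+1}}\,q_i,\qquad
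e_i=\frac{w_{4i+1}}{m_i}\,\frac{R_i}{h_i+a_i}.
$$

Let $\beta\to0$. Then $\sigma_i\to0$ and $2\beta_i\tau_i/\sigma_{i+1}\to c_i$. Downward induction on $i$ gives $a_i\to v_{i+1}-c_iq_i$ and $\hat v_i\to v_i$ in $C^r(K)$. Since $K$ lies in the domain of (7), $h_i+a_i$ is bounded below by a positive constant. Hence $w_2,\dots,w_n$ are positive for small $\beta$.

The fluxes are $F_i=\beta(1+\tau_iq_i)(1+\sigma_{i+1}\hat v_{i+1})$. The ratio $\sigma_{i+1}/\tau_i$ equals $1$ at gates and is $O(\beta)$ elsewhere. Therefore $\hat o_i:=(F_i-\beta)/(\beta\tau_i)\to o_i$ in $C^r(K)$. Equation (10) becomes

$$
q_1'=-\ell_1\hat o_1,\qquad
q_i'=\ell_i\Big(\frac{\tau_{i-1}}{\tau_i}\hat o_{i-1}-\hat o_i\Big)\quad(i>1).
$$

The ratio $\tau_{i-1}/\tau_i$ equals $\beta$ at gates and $1$ elsewhere. This system thus converges to (8) in $C^r(K)$. Fix a small $\beta$.

*Step 3: the entrance.* Now restore $\varphi$ in the recursion. The remaining equation in (9) is

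$$
\varphi=1-\alpha_1\varphi/W_1(q,\varphi).
$$

For small $\alpha_1$, the implicit function theorem gives a smooth solution, and $\varphi\to1$ in $C^r(K)$ as $\alpha_1\to0$. The positivity and the approximations of Step 2 therefore persist. Moreover $\varphi=W_1/(W_1+\alpha_1)$, so

$$
\frac{\varphi-(1+2\alpha_1)^{-1}}{2\alpha_1\sigma_1}
=\frac{\hat v_1}{(1+\sigma_1\hat v_1+2\alpha_1)(1+2\alpha_1)},
$$

which is close to $v_1$. Fix a small $\alpha_1$, and then a small $\nu$.

The initiation ratio is $\nu\beta$, and $\sum_jx_j^2=\sum_iY_i+O(\nu)$ with $Y_i=O(\beta)$. This gives (a). Property (b) holds by construction, and the relative variation of $\alpha_n$ is $O(\sigma_{N+1})$.

*Step 4: pools.* Define $z^*$ by $k_p^-z_p^*=k_p^+z_E^*$ and $z_1^*+z_2^*+z_E^*=N_r$. Divide the rates $\lambda_0^p$ above by $G^p(z_p^*)$. Eliminate $z_E$ by conservation, and treat $z_p-z_p^*$ as two more fast variables.

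As $N_r\to\infty$, the system converges in $C^\infty$ on compact sets to one in which these variables do not affect the strand. They satisfy a linear system driven by the strand, with the Hurwitz matrix

$$
\begin{pmatrix}-k_1^+-k_1^-&-k_1^+\\-k_2^+&-k_2^+-k_2^-\end{pmatrix}.
$$

By the implicit function theorem, the fast equilibria persist for large $N_r$, with Hurwitz Jacobians and with nearly the same reduced system and output. Choose $N_r$ after $\alpha_1$ and before $\nu$, and apply Fenichel's theorem as before. ∎

### B. Proof of Proposition 2

*Step 1: the block.* Let $m=d+1\ge2$. Take $f(v)=v/(1+v)$ and $\tilde f=\mathrm{id}$, and apply Lemma 1 to

$$
\chi(s)=(s+1)\prod_{j=1}^m(s^2+j^2).
$$

The block has $2d+4$ states. The eigenvalues of $J$ are $\pm \mathrm i,\dots,\pm m\mathrm i$, $-1$ and $-\gamma$. Let $E_c\oplus E_s$ be the splitting into center and stable subspaces, and let $\Pi$ be the projection onto $E_c$.

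By (6), $\Gamma$ has a pole at each $\pm j\mathrm i$. Hence $b$ has a nonzero component in each of these eigenspaces, and $c^T$ vanishes on none of them.

The number $c^T\Pi b$ is the sum of the residues of $\Gamma$ at these poles. As $\ell\to0$, they tend to the corresponding residues of $-s^{2m+1}/\chi(s)$. All residues of that function sum to $1$, and its residue at $-1$ is $\prod_j(1+j^2)^{-1}<1$. We may therefore fix $\ell$ so that $c^T\Pi b\neq0$.

Let $\omega$ be a bounded $T$-periodic function and $\mu>0$ a small number. Since $A$ is Hurwitz, $\dot{\bar q}=A\bar q+bf(\mu\omega)$ has a $T$-periodic solution. Use the input

$$
v=\mu\omega+c^T\bar q, \tag{11}
$$

and write $q=\bar q+\mu e$ and $\theta=c^Te$. Then

$$
\dot e=Ae-\frac{b\,\theta}{(1+\mu\omega)(1+\mu\omega-\mu\theta)}
=Je+\mu b\,(2\omega\theta-\theta^2)+O(\mu^2). \tag{12}
$$

We will choose $\omega$, $\mu$ and $T$ using (12) alone. We allow complex $e$, so that uniform estimates give $C^r$ estimates by Cauchy's inequalities.

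*Step 2: attainable maps.* A *program* is a finite list of pairs $(\omega_i,t_i)$, where $\omega_i$ is real, continuous and $2\pi$-periodic, and $t_i>0$. For given $\mu$, we run it by applying each $\omega_i$ in turn for $\lfloor t_i/(2\pi\mu)\rfloor$ periods. Let $\mathcal T_\mu$ be the resulting transition map of (12).

Let $\Theta$ be a holomorphic map from an open set $U\subset E_c^{\mathbb C}$ to $E_c^{\mathbb C}$. Call $\Theta$ *attainable* if, for every compact $K\subset\Pi^{-1}(U)$ and every $\delta'>0$, some program satisfies

$$
\sup_K|\mathcal T_\mu-\Theta\circ\Pi|<\delta'\quad\text{for all small }\mu,
$$

and the solutions starting in $K$ are bounded uniformly in $\mu$. Concatenating programs shows that compositions of attainable maps are attainable. So are locally uniform limits, provided that each compact subset of the limit's domain eventually lies in the domains of the approximating maps.

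Define $b_t=e^{-tJ}\Pi b$, and define $c_t(X)=c^Te^{tJ}X$ for $X\in E_c$. Both are $2\pi$-periodic in $t$. Set

$$
L_\omega X=\frac1\pi\int_0^{2\pi}\omega(t)\,b_t\,c_t(X)\,dt,\qquad
Q(X)=-\frac1{2\pi}\int_0^{2\pi}b_t\,c_t(X)^2\,dt .
$$

We claim that every positive-time flow map of $L_\omega+Q$ is attainable. By variation of constants, the time-$2\pi$ map of (12) is

$$
e\mapsto e^{2\pi J}e+\mu Z(e)+O(\mu^2)
$$

on bounded sets. Here $Z$ is polynomial, and $\Pi Z=2\pi(L_\omega+Q)$ on $E_c$. The matrix $e^{2\pi J}$ is the identity on $E_c$, and has norm $\vartheta<1$ on $E_s$ in a suitable norm.

As long as the iterates stay in a fixed bounded set, their stable component after $k$ steps is $O(\vartheta^k+\mu)$. Their center component then follows Euler's scheme for $L_\omega+Q$, with step $2\pi\mu$ and local errors $O(\mu\vartheta^k+\mu^2)$. Over $O(1/\mu)$ steps these errors sum to $O(\mu)$. The discrete Gronwall inequality gives a total error $O(\mu)$, which in turn keeps the iterates in the bounded set if it was chosen large enough. This proves the claim.

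*Step 3: linear maps.* The time-$t$ map of $L_{\omega/t}+Q$ is the time-one map of $L_\omega+tQ$. Letting $t\to0$ shows that $\exp L_\omega$ is attainable. The operators $L_\omega$ fill the span $V$ of the rank-one operators $M_t=b_tc_t$, because a functional that annihilates every $L_\omega$ annihilates every $M_t$.

We show that the Lie algebra $\mathfrak g$ generated by $V$ is $\mathfrak{gl}(E_c)$. (Lie algebras of scalar feedback loops were studied by Brockett [19].) Put $\kappa(t)=c_t(b_0)$, so that $c_s(b_t)=\kappa(s-t)$ and $\kappa(0)\ne0$. Direct multiplication gives

$$
[M_s,[M_s,M_t]]+\kappa(0)[M_s,M_t]+2\kappa(s-t)\kappa(t-s)M_s
=2\kappa(0)\kappa(s-t)\,b_sc_t .
$$

The zeros of $\kappa$ are isolated, so by continuity $b_sc_t\in\mathfrak g$ for all $s,t$. By Step 1 and the simplicity of the eigenvalues, the $b_s$ span $E_c$ and the $c_t$ span its dual. Thus $\mathfrak g=\mathfrak{gl}(E_c)$.

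If a subspace generates the Lie algebra of a connected Lie group, every group element is a finite product of exponentials from that subspace [20]. Hence every real linear map of positive determinant is attainable. By taking limits, so is every real singular linear map.

*Step 4: multiplication.* Let $\mathbf e_1\ne0$ lie in the real eigenplane of $\pm\mathrm i$. Then $c_t(\mathbf e_1)$ is a nonzero sinusoid of frequency $1$. Its square is a constant plus a nonzero sinusoid of frequency $2$. Therefore $\mathbf e_2:=Q(\mathbf e_1)$ is a nonzero vector in the eigenplane of $\pm2\mathrm i$.

Extend $\mathbf e_1,\mathbf e_2$ to a basis of $E_c$, and let $D_t=\operatorname{diag}(t,t^2,\dots,t^2)$ for $t>0$. Then

$$
D_t^{-1}Q(D_tX)=X_1^2\,\mathbf e_2+O(t).
$$

Conjugate the time-one map of $Q$ by $D_t$ and let $t\to0$. This shows that $X\mapsto X+X_1^2\mathbf e_2$ is attainable.

Since $\dim E_c\ge3$, conjugation by maps of positive determinant gives every shear $X\mapsto X+\psi(X)^2\mathbf e$, where $\psi$ is a real linear functional and $\psi(\mathbf e)=0$. Now use

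$$
4X_jX_k=(X_j+X_k)^2-(X_j-X_k)^2 .
$$

In any linear coordinates, the operation $X_i\leftarrow X_i+X_jX_k$ is therefore attainable whenever $i\notin\{j,k\}$.

*Step 5: polynomials.* Let $P:\mathbb R^d\to\mathbb R^d$ be polynomial with $P(0)=0$. Regard the $2d+2$ coordinates of $E_c$ as $d$ inputs, $d$ accumulators and two scratch registers. Clearing or overwriting a register is a singular linear map.

First clear all registers except the inputs. To compute a monomial, copy its first factor into a scratch register. Multiply by each further factor into the other scratch register, and clear the old one. Add the required multiple of the result to an accumulator, and clear the scratch registers. After all monomials have been treated, overwrite the inputs by the accumulators and clear everything else. Thus

$$
X\mapsto(P(X_1,\dots,X_d),0)
$$

is attainable.

*Step 6: conclusion.* Choose linear coordinates on $E_c$ with $X_1=-c^TX$. Choose linear coordinates on $E_s$ in which $|c^Te|\le\delta/4$ on the unit ball. Fix $\xi^0\in\mathbb R^d$ of length $2$. Put $\xi=(X_1,\dots,X_d)-\xi^0$, and let $\zeta$ consist of the other $d+4$ coordinates.

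Since $0\notin\xi^0+\mathbb B^d$, polynomial approximation gives $P$ with

$$
P(0)=0,\qquad \|P(\xi^0+\cdot)-\xi^0-\Psi\|_{C^r(\mathbb B^d)}<\delta/2 .
$$

Apply Step 5 on a complex neighborhood of $\mathbb B^d\times\mathbb B^{d+4}$. We obtain a program whose transition map satisfies (3) for all small $\mu$. Fix such a $\mu$, and let $T$ be the running time.

Modify $\omega$ on a set of small measure, without increasing its supremum norm, so that it is continuous and vanishes at $0$ and $T$. By continuous dependence, (3) still holds. Equation (11) now gives a continuous periodic input. Since $\bar q(T)=\bar q(0)$, the coordinates at times $0$ and $T$ agree.

The output at time zero is $g=f(-\mu\theta)$. Hence

$$
|g/\mu-\xi_1^0-\xi_1|\le\delta/4+O(\mu)<\delta
$$

if $\mu$ was chosen small enough. With the coordinates fixed, both strict estimates persist under uniformly small changes of the input. ∎

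### C. Proof of Proposition 3

Multiplying all leaks by one constant rescales time, so assume $T=2\pi$. Let $\mathcal S$ be the uniform closure of the outputs in question. It is invariant under time shifts. It is also invariant under any admissible map defined on the range of the signal, since that map can be absorbed into the last output map.

*Step 1: a sinusoid.* Take one block with zero input and $f(v)=v/(1+v)$. Apply Lemma 1 to $\chi_a(s)=(s^2-2as+1)(s+2)$, with $a$ near $0$. Writing $\theta=c^Tq$, we have

$$
\dot q=Jq-b(\theta^2+\theta^3+\cdots).
$$

The eigenvalues $a\pm\mathrm i\sqrt{1-a^2}$ cross the imaginary axis transversally at $a=0$. The others are $-2$ and $-\gamma$.

At $a=0$, let $J\mathbf q=\mathrm i\mathbf q$ and $\mathbf pJ=\mathrm i\mathbf p$, normalized by $c^T\mathbf q=\mathbf p\mathbf q=1$. Let $\mathcal B$ and $\mathcal C$ be the second and third derivatives of the vector field at $0$. The first Lyapunov coefficient is [21, Ch. 5]

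$$
l_1=\tfrac12\operatorname{Re}\,\mathbf p\Big[\mathcal C(\mathbf q,\mathbf q,\bar{\mathbf q})
-2\mathcal B\big(\mathbf q,J^{-1}\mathcal B(\mathbf q,\bar{\mathbf q})\big)
+\mathcal B\big(\bar{\mathbf q},(2\mathrm iI-J)^{-1}\mathcal B(\mathbf q,\mathbf q)\big)\Big].
$$

Here $\mathcal B(q,q')=-2b\,\theta\theta'$ and $\mathcal C(q,q',q'')=-6b\,\theta\theta'\theta''$. The bracket is therefore $(-6+8\Gamma(0)+4\Gamma(2\mathrm i))\,b$. Also $\Gamma(0)=0$ and $\mathbf pb=\operatorname{Res}_{s=\mathrm i}\Gamma=-1/\Delta'(\mathrm i)$. Hence

$$
l_1=\operatorname{Re}\frac{1+2/\Delta(2\mathrm i)}{\Delta'(\mathrm i)} .
$$

As $\ell\to0$, $\Delta(s)\to(s^2+1)(s+2)/s^3$ locally uniformly away from $0$. Thus $\Delta(2\mathrm i)\to\frac34(1-\mathrm i)$ and $\Delta'(\mathrm i)\to-2(2+\mathrm i)$, and

$$
l_1\to-\operatorname{Re}\frac{7+4\mathrm i}{6(2+\mathrm i)}=-\frac35 .
$$

Fix $\ell$ with $l_1<0$. By the supercritical Hopf theorem [21], there is a stable periodic solution for small $a>0$. As $a\to0$, its minimal period tends to $2\pi$, and $\theta/\sqrt a$ tends to a nonzero sinusoid. Rescaling time and the output gives $\cos t\in\mathcal S$.

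*Step 2: all harmonics.* Applying a map of the form (4) to $\cos t$ shows that $\mathcal S$ contains

$$
v_*(t)=1-\frac3{5+4\cos t}=-\sum_{k\ne0}\big(-\tfrac12\big)^{|k|}e^{\mathrm ikt}.
$$

*Step 3: filters.* Let $\chi$ be a monic quadratic with positive coefficients. Append the block given by Lemma 1, with $f=\tilde f=\mathrm{id}$. It is linear and $J$ is Hurwitz, so the enlarged cascade again has a stable periodic solution of minimal period $2\pi$.

The periodic response of this block is a bounded operator on $C(\mathbb R/2\pi\mathbb Z)$, and therefore preserves $\mathcal S$. It multiplies the $k$th Fourier coefficient by $1/\Delta(\mathrm ik)$. As $\ell\to0$, this tends to $-k^2/\chi(\mathrm ik)$, uniformly in $k\neq0$. The multiplier $-k^2/\chi(\mathrm ik)$ thus preserves the class of members of $\mathcal S$ with zero mean and absolutely summable Fourier coefficients.

*Step 4: synthesis.* Fix $K\ge1$. Choose numbers $\rho_{jl}$ in the open upper half-plane, for $1\le j\le K$ and $1\le l\le3$. For small $\sigma>0$ the polynomials

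$$
\chi_{jl}(s)=s^2+\frac{\sigma\operatorname{Im}\rho_{jl}}{j}\,s+j^2+\sigma\operatorname{Re}\rho_{jl}
$$

have positive coefficients, and $\chi_{jl}(\mathrm ij)=\sigma\rho_{jl}$.

Apply all $3K$ multipliers to $v_*$, multiply by $\sigma^3$, and let $\sigma\to0$. The total multiplier tends to zero uniformly for $|k|>K$. At $k=j\in\{1,\dots,K\}$ it tends to

$$
\frac{-j^6}{\rho_{j1}\rho_{j2}\rho_{j3}}\prod_{j'\le K,\ j'\ne j}\Big(\frac{j^2}{j^2-j'^2}\Big)^3 .
$$

Every nonzero complex number is a product of three numbers in the upper half-plane. Hence $\mathcal S$ contains every real trigonometric polynomial of degree $K$ that has zero mean and nonzero coefficients at $1,\dots,K$. Adding constants and taking the closure gives $\mathcal S=C(\mathbb R/2\pi\mathbb Z)$. ∎

### D. Proof of Theorem 1

Take the processor, the period $T$ and the set $\mathcal U$ from Proposition 2. By Proposition 3, some clock has an output $v\in\mathcal U$, which is smooth. Let $\Phi$ be the time-$T$ map of the processor under this input. It is a smooth embedding and satisfies (3).

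For part 3, apply Proposition 1 to the processor with input $v$. Take for $K$ a compact neighborhood of the solution segments of length $T$ that start in $\mathbb B^d\times\mathbb B^{d+4}$. The strand has $4(2d+4)+2=8d+18$ codons. Its period map on the manifold converges to $\Phi$ in $C^r$ as the accuracy in Proposition 1 increases.

For parts 1 and 2, append the processor to the clock. Take a small transversal disc through the time-zero point of the clock's orbit, meeting the orbit only there. Let $\eta$ be a coordinate on the disc, centered at that point. Let $S$ be the derivative at $0$ of the clock's return map $P_c$. Its spectral radius is below $1$, so $\|S\|<1$ in suitable linear coordinates.

The first return map of the whole cascade has the form

$$
(\xi,\zeta,\eta)\mapsto\big(F(\xi,\zeta,\eta),P_c(\eta)\big),\qquad F(\xi,\zeta,0)=\Phi(\xi,\zeta).
$$

Substitute $\eta=\sigma\eta'$. As $\sigma\to0$, this map converges to $\Phi\times S$ in $C^r$ on the product of unit balls. Fix $\sigma$ so that the error is below $\varepsilon/2$.

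Now apply Proposition 1, with or without pools, on a compact neighborhood of the corresponding orbit segments. A transversal return map depends continuously in $C^r$ on the vector field. Sufficient accuracy therefore gives parts 1 and 2. The length $n_0$ depends only on the cascade.

Properties (a) and (b) come from Proposition 1. Property (c) follows from the output estimates in Propositions 1 and 2, after decreasing $\sigma$ and increasing the accuracy if necessary. ∎

### E. Proof of Corollary 1

Embed the manifold in the interior of some $\mathbb B^d$. Near the manifold, let $\Psi$ be a tubular retraction followed by $H$, and extend $\Psi$ to the ball. Put $F_0(\xi,\zeta)=(\Psi(\xi),0)$. Then $\Lambda$ is hyperbolic for $F_0$, once the kernel of $DF_0$ is added to the stable bundle.

The usual persistence argument [22, Ch. 18] applies although $F_0$ is not invertible. For an orbit $(a_k)_{k\in\mathbb Z}$ in $\Lambda$, consider the operator

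$$
(v_k)\mapsto(v_{k+1}-DF_0(a_k)v_k)
$$

on bounded sequences. It has a uniformly bounded inverse, obtained by summing forwards on the stable bundle and backwards on the unstable one. Take $r=1$ and $\delta$ small in Theorem 1. The contraction principle gives a unique orbit of $\Phi$ within a fixed small distance of $(a_k)$, and this orbit is $O(\delta)$-close to $(a_k)$.

Let $h(a_0)$ be its initial point. Then $h$ is continuous and $h\circ H=\Phi\circ h$. It is injective because $\Phi$ is injective and $H|_\Lambda$ is expansive. By the cone criterion, $h(\Lambda)$ is hyperbolic with the same unstable dimension.

If $\Lambda$ is an attractor, a trapping neighborhood for $F_0$ also traps $\Phi$. For small $\delta$, every full orbit of $\Phi$ in this neighborhood is close to a pseudo-orbit in $\Lambda$, and hence, by shadowing, to an orbit in $\Lambda$. By uniqueness it lies in $h(\Lambda)$. Thus $h(\Lambda)$ is an attractor.

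With $\Phi$ and $S$ now fixed, $h(\Lambda)\times\{0\}$ is hyperbolic for $\Phi\times S$. It persists in the same way for the return map of the strand when the accuracy is high enough. Its flow orbits form a hyperbolic set that is orbit equivalent to the suspension. The directions normal to the manifold contract exponentially, so hyperbolicity and attraction hold in the full state space. Structural stability of hyperbolic sets and attractors gives an open set of parameters. ∎
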